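# ALMOST SURE CONVERGENCE IN TRIGONOMETRIC REGRESSION WITH UNCORRELATED ERRORS: EXACT CONDITIONS AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $y_i=f(2\pi(i-1)/n)+\eta_i$, $i=1,\dots,n$, is studied, where one sequence of centred uncorrelated errors with common variance serves for all $n$. For nondecreasing even orders $N(n)\to\infty$, $N(n)<n$, exact conditions are found under which the least-squares trigonometric estimator converges almost surely for every such error sequence. For the prediction and integrated errors and continuous periodic $f$ the condition is $\sum N(n)n^{-2}\log^2(2n/N(n))<\infty$. For the error at interior points and absolutely continuous $f$ it is $\sum N(n)^2n^{-2}<\infty$. If this fails, pairwise independent signs can make the estimator diverge at all interior points. Integral tests are also obtained for the almost sure rates of arbitrary estimators based on the $n$th sample. In particular, for Lipschitz functions with exponent $0<\alpha\le1$ the best exponent at an interior point is $\alpha/(2\alpha+2)$, as against $\alpha/(2\alpha+1)$ in root mean square.

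*2020 Mathematics Subject Classification*: 62G08, 62G20, 60F15, 42A61.

*Key words and phrases*: trigonometric regression, uncorrelated errors, strong consistency, Rademacher–Menshov inequality, lower bounds.

**1. Introduction.** Suppose that $f:[0,2\pi]\to\mathbb R$ is to be recovered from the sample
$$y_i=f(x_{in})+\eta_i,\qquad x_{in}=2\pi(i-1)/n,\qquad i=1,\dots,n.$$
By an *error sequence* we mean random variables $\eta_1,\eta_2,\dots$ with $E\eta_i=0$ and $E\eta_i\eta_j=\delta_{ij}$; other values of the variance are covered by scaling. The same sequence is used for every $n$, and the design points are numbered from left to right. Almost sure statements, unlike mean-square ones, depend on this convention, and all our results refer to it.

Write $\|h\|_p$ for the $L^p$ norm with respect to $dx/2\pi$. Let $c_k$ be the Fourier coefficients of $f$ in the system $e_0=1$, $e_{2l-1}(x)=\sqrt2\sin lx$, $e_{2l}(x)=\sqrt2\cos lx$, and put
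$$\widehat f_{nN}=\sum_{k=0}^N\widehat c_{kn}e_k,\qquad \widehat c_{kn}=\frac1n\sum_{i=1}^ny_ie_k(x_{in}).$$
Unless stated otherwise, $N$ is even and $q=N+1\le n$; likewise $q(n)=N(n)+1\le n$. Then $\widehat f_{nN}$ is the least-squares estimator, and its random part is
$$Z_{nN}(x)=\widehat f_{nN}(x)-E\widehat f_{nN}(x)=\frac1n\sum_{i=1}^n\eta_iD_N(x-x_{in}),\qquad D_N(t)=\frac{\sin(qt/2)}{\sin(t/2)}.\tag{1}$$

Popiński [10] showed that for $N(n)\to\infty$ this estimator is mean-square consistent in three senses. The prediction error tends to zero if $N(n)/n\to0$ and $f$ is continuous and periodic. For absolutely continuous $f$, the integrated error does so if $N(n)^{3/2}/n\to0$, and the error at interior points if $N(n)^2/n\to0$. He also gave the rate $n^{-1/2}$ for the integrated squared error, in the mean for deterministic orders and in probability for Mallows's order.

We determine how far these results extend to convergence with probability one. The second consistency theorem extends, while the first and the third do not; Sections 2 and 3 give the exact conditions for nondecreasing orders. Section 4 shows that the rate $n^{-1/2}$ cannot be guaranteed almost surely by any choice of the order. Section 5 gives exact limits for all estimators. There the pointwise rate loses a power of $n$, even for stationary errors with exponential moments.

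The following classical facts will be used. The letters $c,C$ denote positive constants which may change from line to line. A trigonometric polynomial $h$ of degree at most $N/2$ satisfies, for $2\le p\le\infty$,
$$\frac1n\sum_{i=1}^nh(x_{in})^2=\|h\|_2^2,\qquad \|h\|_p\le q^{1/2-1/p}\|h\|_2,\qquad \|h\|_\infty\le Cq^{1/p}\|h\|_p.\tag{2}$$
These are discrete orthogonality and Nikol'skii's inequalities. The Rademacher–Menshov inequality [8] states that every error sequence satisfies
$$E\max_{k\le b}(\eta_1+\dots+\eta_k)^2\le Cb\log^2(2b).\tag{3}$$
The maximal discrete Hilbert transform is bounded on $\ell^2(\mathbb Z)$ (see [7]):
$$\sum_n\sup_{b\ge1}\Big|\sum_{1\le|l|\le b}\frac{z_{n-l}}l\Big|^2\le C\sum_nz_n^2.\tag{4}$$
Finally, any divergent series $\sum s_j$ with positive terms can be *thinned*: there are a set $J$ of indices and numbers $s_j'$, $j\in J$, with
$$j^{-2}\le s_j'\le1/2,\qquad s_j'\to0,\qquad s_j'=o(s_j),\qquad\sum_{j\in J}s_j'=\infty.\tag{5}$$
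To see this, put $m_j=\min(s_j,1)$ and $s_j'=m_j/(m_1+\dots+m_j)$, apply the Abel–Dini theorem, and discard the indices violating the first condition.

**2. Almost sure convergence of the prediction and integrated errors.** We start with a bound which is uniform over a dyadic range of sample sizes.

LEMMA 2.1. *Let $T\ge1$ and $1\le M\le2T$ be integers and $b=\lceil2T/M\rceil$. For $T<n\le2T$ and $q\le\min(n,M)$ write $Z_{nN}=Z'+Z''$, where $Z'$ consists of the terms of* (1) *with $i\le b\lfloor n/b\rfloor$. Then, with maxima taken over all such $n$ and $N$,*
$$E\max\|Z'\|_2^2\le C\frac MT,\qquad E\max\|Z''\|_2^2\le C\frac MT\log^2(2b),$$
*and for $0<\delta<\pi$,*
$$E\max\sup_{\delta\le x\le2\pi-\delta}Z''(x)^2\le C_\delta\frac{\log^2(2b)}T.$$

Proof. Note that $2T/M\le b\le4T/M$ and $b\le 2T$. For $0\le r\le2T/b$ and $1\le k\le b$ put $S_r(k)=\eta_{rb+1}+\dots+\eta_{rb+k}$, and let
$$W=\sum_r\Big(S_r(b)^2+\frac1b\sum_{k<b}S_r(k)^2\Big),\qquad S=\max_{r,k}|S_r(k)|.$$
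These variables do not depend on $n$ or $N$. We have $EW\le8T$, and $ES^2\le CT\log^2(2b)$ by (3).

Let $h$ have degree at most $N/2$, and put $h_i=h(x_{in})$, $\Delta_i=h_{i+1}-h_i$. By (2),
$$\sum h_i^2=n\|h\|_2^2,\qquad\sum\Delta_i^2\le\pi^2M^2n^{-1}\|h\|_2^2.$$
On a complete block $rb<i\le(r+1)b$ we have $h_{(r+1)b}^2\le2b^{-1}\sum h_i^2+2b\sum\Delta_i^2$, the sums being taken within the block. Summation by parts in each block and the Schwarz inequality now give
$$\Big(\sum_{i\le b\lfloor n/b\rfloor}\eta_ih_i\Big)^2\le W\Big(\frac{2n}b+\frac{3\pi^2bM^2}n\Big)\|h\|_2^2\le CMW\|h\|_2^2.$$
For $h=Z'$ the sum on the left equals $n\|Z'\|_2^2$. Hence $\|Z'\|_2^2\le CMW/T^2$.

The terms of $Z''$ lie in one block. Summation by parts shows that, in either of the two norms considered,
$$\|Z''\|\le\frac Sn\Big(\sup_y\|D_N(\cdot-y)\|+\frac{2\pi b}n\sup_y\|D_N'(\cdot-y)\|\Big),$$
where $0\le2\pi-y\le2\pi b/n\le8\pi/M$. For the $L^2$ norm the expression in parentheses is at most $C\sqrt M$. For the supremum over $[\delta,2\pi-\delta]$ it is at most $C_\delta$. Indeed, if $8\pi/M\le\delta/2$, then $|D_N|\le C_\delta$ and $|D_N'|\le C_\delta M$ at the relevant arguments, and otherwise $M$ is bounded in terms of $\delta$. ∎

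Let $2\le p\le\infty$ and $a_n>0$, and consider the series
$$\sum_n\frac{q(n)^{2-2/p}}{n^2a_n^2}\log^2\frac{2n}{q(n)}.\tag{6}$$
Suppose that $N(n)$ is nondecreasing and $a_n$ is nonincreasing. Lemma 2.1 with $M=q(2T)$ and (2) yield
$$E\max_{T<n\le2T}\max_{N\le N(n)}\frac{\|Z_{nN}\|_p^2}{a_n^2}\le C\frac{M^{2-2/p}}{Ta_{2T}^2}\log^2\frac{8T}M.$$
Since $y^{2-2/p}\log^2(e^2n/y)$ increases on $(0,n]$, the right side is at most a constant times the part of (6) with $2T<n\le4T$. If (6) converges, the maxima for $T=1,2,4,\dots$ have summable expectations, so they tend to zero almost surely.

The converse requires two more lemmas.

LEMMA 2.2. *If $E_1,E_2,\dots$ are independent events of positive probability and $\sum P(E_k)=\infty$, then $P(G)\le\limsup_kP(G\mid E_k)$ for every event $G$.*

Proof. The ratio $\sum_{k\le m}1_{E_k}/\sum_{k\le m}P(E_k)$ has mean one and variance tending to zero. Integrating it over $G$ shows that $P(G)$ is the limit of the averages of $P(G\mid E_k)$, $k\le m$, with weights $P(E_k)$. ∎

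LEMMA 2.3. *Let $n$ run through an infinite set of natural numbers. Let $u_n,w_n\in\ell^2(\mathbb N)$ have finite supports, with $\min\operatorname{supp}u_n\to\infty$ and $\sum_n\langle u_n,z\rangle^2\le\sum_iz_i^2$ for all $z$. Let $t_n\ge1$ satisfy*
$$t_n\to\infty,\qquad\sum_nt_n^{-2}=\infty,\qquad t_n|\langle u_n,w_n\rangle|\to\infty.$$
*Take independent variables $\zeta_n$ equal to $t_n$ and to $-t_n$ with probability $t_n^{-2}/2$ each, and to zero otherwise. Let $g$ be an independent centred Gaussian sequence with covariance $I-\sum u_nu_n^{\mathsf T}$. Then $\eta=g+\sum\zeta_nu_n$ is an error sequence, and $\sup_n|\langle\eta,w_n\rangle|=\infty$ almost surely.*

Proof. The first assertion holds because $E\zeta_n^2=1$. Write $Y_n=\langle\eta,w_n\rangle=\zeta_n\langle u_n,w_n\rangle+Y_n'$, where $Y_n'$ does not involve $\zeta_n$. Fix $K$ and $m$, and put
$$G=\{\sup_n|Y_n|\le K\},\qquad H=\{\max_{n\le m}|Y_n|\le K\},\qquad E_n=\{\zeta_n=t_n\}.$$
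For large $n$ the event $H$ does not involve $\zeta_n$, and $|Y_n'|>K$ on $G\cap E_n$. Since $Y_n'=Y_n$ when $\zeta_n=0$,
$$P(G\mid E_n)\le P(H\cap\{|Y_n'|>K\})\le P(H\setminus G)+t_n^{-2}.$$
By Lemma 2.2, $P(G)\le P(H\setminus G)$, which tends to zero as $m\to\infty$. ∎

We apply this to truncated Hilbert kernels centred at the end of the sample. Put $b_n=\lfloor n/(2q(n))\rfloor+1$, choose integers $1\le d_n\le b_n$, and define
$$u_n(i)=\frac{c_0}{n+1-i}\quad\text{if }d_n\le|n+1-i|\le b_n,\qquad u_n(i)=0\quad\text{otherwise}.\tag{7}$$
These vectors are supported in $[n/2,\infty)$. By (4) they satisfy the assumptions of Lemma 2.3 for a small absolute constant $c_0>0$. Define $w_n$ by
$$\langle\eta,w_n\rangle=\frac{Z_{nN(n)}(x_{nn})}{q(n)^{1/p}a_n}.$$
By (2), $|\langle\eta,w_n\rangle|\le C\|Z_{nN(n)}\|_p/a_n$. The negative entries of $u_n$ lie outside the $n$th sample, and $D_N(t)\ge2q/\pi$ for $|t|\le\pi/q$. Therefore
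$$\langle u_n,w_n\rangle\ge c\,\frac{q(n)^{1-1/p}}{na_n}\sum_{l=d_n}^{b_n}\frac1l.\tag{8}$$
For $d_n=1$ the last sum is at least $c\log(2n/q(n))$. If (6) diverges, then so does the series with terms $s_n=\langle u_n,w_n\rangle^2$, and Lemma 2.3 applies with $t_n^{-2}=s_n'$ from (5). We have thus proved both parts of the next theorem.

THEOREM 2.1. *Let $2\le p\le\infty$.*

(a) *If $N(n)$ is nondecreasing, $a_n$ is nonincreasing and* (6) *converges, then for every error sequence*
$$\max_{N\le N(n)}\|Z_{nN}\|_p=o(a_n)\quad\text{a.s.}$$

(b) *If* (6) *diverges, then, without any monotonicity assumption, there is an error sequence for which*
$$\limsup_n\|Z_{nN(n)}\|_p/a_n=\infty\quad\text{a.s.}$$

If $h$ has degree at most $N/2$, then $E\widehat f_{nN}-h$ is the least-squares fit to $f-h$, so $\|E\widehat f_{nN}-h\|_2\le\|f-h\|_\infty$. For continuous periodic $f$ and $N(n)\to\infty$ the bias therefore tends to zero in both the discrete and the integral $L^2$ norm. Taking $p=2$ and $a_n=1$ we obtain

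COROLLARY 2.1. *Let $f$ be continuous and periodic, and let $N(n)\to\infty$ be nondecreasing. Each of the errors*
$$\frac1n\sum_{i=1}^n\big(f(x_{in})-\widehat f_{nN(n)}(x_{in})\big)^2,\qquad\|f-\widehat f_{nN(n)}\|_2^2$$
*tends to zero almost surely for every error sequence if and only if*
$$\sum_n\frac{q(n)}{n^2}\log^2\frac{2n}{q(n)}<\infty.$$

For example, $N(n)\sim n/(\log n\,(\log\log n)^\beta)$ satisfies the conditions of Theorem 2.1 of [10] for every $\beta$, but guarantees almost sure convergence only for $\beta>3$. On the other hand, orders with $N(n)^{3/2}/n\to0$ have a nondecreasing majorant of size $O(n^{2/3})$. By part (a) above, Theorem 3.1 of [10] thus remains true with almost sure convergence.

For bounded errors the logarithm disappears, but a series condition remains. To show this we use the following standard construction (cf. [3]). Take disjoint blocks of indices of even lengths, and *mark* some of them at random so that a block of length $b$ is marked with probability $1/b$. Given the marks, fill the blocks independently. A marked block receives one fair sign, repeated $b$ times. An unmarked block receives a uniformly chosen vector of signs with sum zero. All other indices receive independent fair signs.

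Two entries of one block have covariance $1/b-(1-1/b)/(b-1)=0$, and all other pairs are uncorrelated by symmetry. The result is thus a sequence of pairwise independent fair signs.

THEOREM 2.2. *Let $f$ and $N(n)$ be as in Corollary* 2.1. *Each of the two errors tends to zero almost surely for every uniformly bounded error sequence if and only if $\sum q(n)/n^2<\infty$. This condition is already necessary for pairwise independent fair signs.*

Proof. By monotonicity the condition is equivalent to $\sum s_j<\infty$, where $s_j=q(2^j)/2^j$. Suppose it holds, and use Lemma 2.1 with $T=2^j$, $M=q(2T)$. Then $\|Z'\|_2\to0$ almost surely. For bounded errors Bessel's inequality gives $\|Z''\|_2^2\le Cb/n\le C/M\to0$.

If $\sum s_j=\infty$, apply (5). For large $j\in J$ let $R_j$ be the greatest power of two not exceeding $2^js_j'$. Divide $(2^j,2^{j+1}]$ into $R_j$ blocks of length $b_j=2^j/R_j$. Mark all of them together with probability $1/b_j$, independently for different $j$. As $\sum1/b_j=\infty$, this happens infinitely often with probability one.

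For such a $j$ let $n=2^{j+1}$ and $z_i=\eta_i1_{\{i>2^j\}}$, $i\le n$. Write $|z|_n^2=n^{-1}\sum z_i^2$. Let $\Pi$ be the projection onto the discrete frequencies $|l|\le N(n)/2$, let $\tau$ be the cyclic shift, and put $L=\lceil2n/q(n)\rceil$. For $N(n)/2<|l|\le n/2$,
$$\frac1L\sum_{s=1}^L\Big(2-2\cos\frac{2\pi ls}n\Big)\ge2-\frac n{L|l|}\ge1.$$
Since $z$ has at most $R_j+1$ jumps on the cycle, Parseval's identity gives
$$|z-\Pi z|_n^2\le\max_{s\le L}|\tau^sz-z|_n^2\le4(R_j+1)L/n\to0.$$
Finally, $\frac12=n^{-1}\sum\eta_iz_i\le|\Pi\eta|_n+|z-\Pi z|_n$, and $|\Pi\eta|_n=\|Z_{nN(n)}\|_2$. So this norm does not tend to zero. ∎

The use of the Hilbert kernel to produce the factor $\log^2$ comes from Menshov's example of a divergent orthogonal series (see [8]); Bennett [4] developed the operator approach to such questions. Almost surely convergent orthogonal series were characterized by Paszkiewicz [9] and Bednorz [1]. Strong consistency of least squares under uncorrelated errors was studied in [5] for a fixed number of parameters. These works do not cover our model, in which the dimension grows and the design points move with $n$.

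**3. Pointwise almost sure consistency of the estimator.** We first record a discrete form of Dirichlet's bound (cf. [14], Chapter X).

LEMMA 3.1. *Let $I$ be a set of cyclically consecutive indices in $\{1,\dots,n\}$, and let $d$ be the distance on the circle from $x$ to $\{x_{in}:i\in I\}$. Then*
$$\Big|\frac1n\sum_{i\in I}D_N(x-x_{in})\Big|\le C\min\Big(1,\frac1{qd}\Big).$$

Proof. Represent $t_i=x_{in}-x$ in $(-\pi,\pi]$. The set $I$ splits into at most four runs on which the $t_i$ have constant sign and step $2\pi/n$. On each run $1/|\sin(t_i/2)|$ is monotone, and the partial sums of $\sin(qt_i/2)$ are bounded by $1/\sin(\pi q/2n)\le n/q$. By summation by parts, the terms with $|t_i|\ge d'$ contribute at most $C/(qd')$, for any $d'>0$. Take $d'=d$ for the second bound. For the first take $d'=1/q$; there remain at most $2n/q$ terms, each contributing at most $q/n$. ∎

Let $f$ be absolutely continuous. We use $f(s)=f(0)+\int_0^sf'$ and $n^{-1}\sum_{i\le n}D_N(x-x_{in})=1$. Applying Lemma 3.1 to $\{i:x_{in}>t\}$ when $t\ge x$, and to its complement when $t<x$, we get for $\delta\le x\le2\pi-\delta$
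$$|E\widehat f_{nN}(x)-f(x)|\le C\int_0^{2\pi}|f'(t)|\min\Big(1,\frac1{q\min(\delta,|x-t|)}\Big)dt.\tag{9}$$
This tends to zero uniformly in $x$ as $N\to\infty$. Since $EZ_{nN}(x)^2=q/n$, mean-square consistency needs only $N(n)/n\to0$ in addition. We shall see that almost sure consistency is governed by the much stronger condition
$$\sum_nN(n)^2/n^2<\infty.\tag{10}$$

Let $N(n)\to\infty$ be nondecreasing. Then (10) is equivalent to $\sum s_j<\infty$, where now $s_j=q(2^j)^2/2^j$. By Lemma 2.1 and (2),
$$E\max_{2^{j-1}<n\le2^j}\ \sup_{\delta\le x\le2\pi-\delta}Z_{nN(n)}(x)^2\le C_\delta(s_j+j^22^{-j}).$$
Thus (10) implies that $Z_{nN(n)}\to0$ almost surely, uniformly on $[\delta,2\pi-\delta]$.

Suppose next that $\sum s_j=\infty$. Apply (5), and keep in $J$ only large indices of one parity, chosen so that $\sum s_j'$ still diverges. Let $R_j$ be the greatest power of two with $R_j^2\le2^js_j'$, and put $b_j=2^j/R_j$. Then
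$$R_j\to\infty,\qquad R_j=o(q(2^j)),\qquad R_j\le2^{j/2}\le b_j,\qquad\sum_{j\in J}R_j/b_j=\infty.$$
Divide $(2^j,2^{j+1}]$ into $R_j$ blocks of length $b_j$. With probability $R_j/b_j$ mark one of them, chosen uniformly, independently for different $j\in J$. Fill in the signs as in Section 2. Almost surely there are infinitely many marked blocks of each sign. We condition on the marks and on the signs of the marked blocks.

Let $V_n(x)$ be the part of $Z_{nN(n)}(x)$ coming from indices outside the marked blocks. An unmarked block can be generated by pairing its indices at random and giving each pair opposite fair signs. Hoeffding's inequality therefore gives, for weights $w_i$ vanishing on the marked blocks,
$$P\Big(\Big|\sum w_i\eta_i\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{4\sum w_i^2}\Big).$$
Let $B=\{i:k-b_j/2\le i-1<k+b_j/2\}$ be a marked block of level $j$, and consider the pairs $(n,x)$ with
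$$\max B\le n\le4^j,\qquad|nx/2\pi-k|\le1.\tag{11}$$
The weight of $\eta_i$ in (1) is at most $1/(2\rho_i)$ in absolute value, where $\rho_i$ is the distance from $i-1$ to $nx/2\pi$ modulo $n$. Outside $B$ we have $\rho_i\ge b_j/2-1$, so the squared weights in $V_n(x)$ sum to at most $C/b_j$. Hence
$$P(|V_n(x)|>b_j^{-1/4})\le2\exp(-c2^{j/4}).$$
As $|V_n'|\le n^2$, a grid of $n^2$ values of $x$ for each $n$ determines the supremum over (11) up to $O(2^{-j})$. By the Borel–Cantelli lemma, the supremum of $|V_n(x)|$ over (11) tends to zero almost surely along the marked blocks.

Fix an outcome with these properties and any $x\in(0,2\pi)$. For a marked block $B$ as above take $n=\lceil2\pi k/x\rceil$, the sample size at which $B$ passes over $x$. For large $j$, (11) holds and $2^j\le n\le C_x2^j$. By Lemma 3.1 applied to the complement of $B$, the weights in $B$ add up to
$$1+O\Big(\frac n{q(n)b_j}\Big)=1+o(1).$$
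The other marked blocks belong to levels differing from $j$ by at least two, so their indices $i\le n$ satisfy $\rho_i\ge c_x2^j$. Their number is at most $\sum_{j'\le\log_2n}b_{j'}=o(2^j)$, so they contribute $o(1)$. Consequently $Z_{nN(n)}(x)$ differs by $o(1)$ from the sign of $B$. Together with (9) this proves the following dichotomy.

THEOREM 3.1. *Let $f$ be absolutely continuous and let $N(n)\to\infty$ be nondecreasing.*

(a) *If* (10) *holds, then for every error sequence $\widehat f_{nN(n)}\to f$ almost surely, uniformly on compact subsets of $(0,2\pi)$.*

(b) *If* (10) *fails, there is a sequence of pairwise independent fair signs $\eta_i$ such that, with probability one, at every $x\in(0,2\pi)$,*
$$\limsup_n\widehat f_{nN(n)}(x)\ge f(x)+1,\qquad\liminf_n\widehat f_{nN(n)}(x)\le f(x)-1.$$

The order $N(n)\sim(n/\log n)^{1/2}$ satisfies the assumptions of Theorem 4.1 of [10] and falls under (b). The order $N(n)\sim n^{1/2}$ of Corollary 3.1 of [10] also falls under (b). For mutually independent signs, by contrast, Hoeffding's inequality gives almost sure convergence whenever $N(n)\log n/n\to0$.

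Sufficient conditions for strong consistency with a fixed design are known for independent errors [6] and for mixing errors [12]. The mechanism in (b), a short averaging window which travels along the sequence, is related to the divergence of moving averages in ergodic theory [2].

**4. Selecting the regression order.** Put $p_N=\sum_{k>N}c_k^2$. For absolutely continuous $f$ and even $2\le N<n$, Lemma 3.1 and formula (8) of [10] give
$$p_N\le C/N,\qquad\sum_{k\le N}(E\widehat c_{kn}-c_k)^2\le CN^3/n^2,\tag{12}$$
with $C$ depending on $f$. If $f(0)\ne f(2\pi)$, then integration by parts and the Riemann–Lebesgue lemma also give $p_N\ge c/N$. The lower bound below concerns the best order for each realization, so it applies to every selection rule.

THEOREM 4.1. *Let $f$ be absolutely continuous.*

(a) *If $\beta>3/2$ and $N(n)\sim n^{1/2}(\log n)^{-\beta}$ is nondecreasing, then for every error sequence*
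$$\|f-\widehat f_{nN(n)}\|_2^2=O(n^{-1/2}(\log n)^\beta)\quad\text{a.s.}$$

(b) *Suppose that $p_N\ge cN^{-1}(\log N)^{-2\gamma}$ for some $\gamma\ge0$ and all large $N$; for nonperiodic $f$ this holds with $\gamma=0$. For every $r>2$ there is an error sequence with $\sup_iE|\eta_i|^r<\infty$ such that*
$$\limsup_n\ n^{1/2}(\log n)^{\gamma-3/2}\min_{0\le N<n}\|f-\widehat f_{nN}\|_2^2=\infty\quad\text{a.s.},$$
*where the minimum includes odd orders.*

Proof. Part (a) follows from (12) and Theorem 2.1(a) with $p=2$ and $a_n^2=1/q(n)$.

For (b) we consider only large $n$ and put $\ell_n=(\log\log n)^{1/4}$,
$$a_n^2=n^{-1/2}(\log n)^{3/2-\gamma}\ell_n,\qquad N(n)\sim n^{1/2}(\log n)^{-3/2-\gamma}\ell_n^{-1},$$
with $N(n)$ even. Use (7) with $p=2$ and $d_n=\lceil n^{1/2-1/(2r)}\rceil$, and take $t_n^2=n\log n\log\log n$. Since $b_n\ge n^{1/2}$, the harmonic sum in (8) is at least $c\log n$. Hence
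$$\langle u_n,w_n\rangle^2\ge\frac c{n\ell_n^2\log n},\qquad t_n^2\langle u_n,w_n\rangle^2\ge c\ell_n^2\to\infty.$$
Lemma 2.3 gives an error sequence with $\limsup\|Z_{nN(n)}\|_2/a_n=\infty$ almost surely.

Rosenthal's inequality [11] bounds the $r$th absolute moment of a sum of independent centred variables by $C_r$ times the sum of their $r$th absolute moments plus the $r/2$th power of the total variance. If $u_n(i)\ne0$, then $n$ and $i$ are comparable. Thus, for $i\ge2$,
$$E|\eta_i|^r\le C+C\sum_nt_n^{r-2}|u_n(i)|^r\le C+C(i\log^2i)^{(r-2)/2}\,i^{-(r-1)(1/2-1/(2r))}.$$
The total exponent of $i$ is $-1/(2r)$, so these moments are bounded.

Finally, $\|f-\widehat f_{nN}\|_2^2=p_N+\sum_{k\le N}(\widehat c_{kn}-c_k)^2$ for every $N$. If $N\le N(n)$, this is at least $p_{N(n)}\ge ca_n^2$. If $N>N(n)$, we keep only the terms with $k\le N(n)$ and get from (12)
$$\|f-\widehat f_{nN}\|_2\ge\|Z_{nN(n)}\|_2-o(a_n).$$
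So almost surely the minimum is at least $ca_n^2$ infinitely often. As $\ell_n\to\infty$, the assertion follows. ∎

In particular, the bound $O_p(n^{-1/2})$ in Theorem 5.1 of [10] cannot be replaced by an almost sure one. Take
$$f(x)=\sum_{l\ge1}\frac{\sin lx}{l\log^{3/2}(l+1)}.$$
This function is absolutely continuous, because a cosine series with convex coefficients tending to zero is a Fourier series ([14], Chapter V, §1). It satisfies the coefficient assumption of that theorem with $\varepsilon_k=C/((k+1)\log^{3/2}(k+2))$. Part (b) applies with $\gamma=3/2$ and $r=4$, so the fourth moment assumption holds as well, and the variance may be taken as known.

**5. Lower bounds for arbitrary estimators.** In this section an *estimator* $T_n$ is any Borel function of the $n$th sample $(y_1,\dots,y_n)$, with values in $\mathbb R$ or in $L^2$. We consider two problems.

(i) The function $f$ satisfies the Lipschitz condition with a given exponent $0<\alpha\le1$, and the loss is $L_n(f)=|T_n-f(x)|$ at a given $x\in(0,2\pi)$.

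(ii) The function $f$ is absolutely continuous, and $L_n(f)=\|T_n-f\|_2$.

Let $X$ be the Banach space of periodic functions of the respective class. Its norm is $\|f\|_\infty$ plus the Lipschitz constant in (i), and $\|f\|_\infty+\|f'\|_1$ in (ii).

THEOREM 5.1. *Let $a_n>0$ be nonincreasing. Estimators such that $L_n(f)=O(a_n)$ almost surely, for every $f$ of the class and every error sequence, exist if and only if*
$$\sum_n\frac1{n^2a_n^{2+2/\alpha}}<\infty\ \text{ in problem (i)},\qquad\sum_n\frac1{n^2a_n^4}<\infty\ \text{ in problem (ii)}.$$
*If the series diverges, there is a strictly stationary ergodic error sequence, with all exponential moments finite, which has the following property. For every sequence of estimators, all $f$ in a dense $G_\delta$ subset of $X$ satisfy*
$$\limsup_nL_n(f)/a_n=\infty\quad\text{a.s.}$$

Proof. We may assume $a_1\le1$. Put $\theta=\beta=\alpha$ in (i), and $\theta=0$, $\beta=1/2$ in (ii). Let
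$$\lambda_j=a_{2^j}^{1/\beta},\qquad s_j=2^{-j}\lambda_j^{-2-2\theta}.$$
By monotonicity, the series in the theorem converges exactly when $\sum s_j$ does.

*Sufficiency.* For $T=2^{j-1}<n\le2T$ let $b=\lceil T\lambda_j\rceil$. For each complete block $rb<i\le(r+1)b$ of the sample, estimate $f$ on $[2\pi rb/n,2\pi(r+1)b/n)$ by the mean of the $y_i$ in that block. Extend the last interval to $2\pi$.

Since $s_j\to0$, we have $T\lambda_j\to\infty$, so the intervals have length $O(\lambda_j)$. In (i) the bias is $O(\lambda_j^\alpha)$. In (ii) its squared norm is $O(\lambda_j)$, because the oscillations of $f$ on the intervals have a bounded sum. In both cases the bias is $O(a_n)$.

Let $U_j$ be the sum of the squared means of the errors over the complete blocks in $[1,2T]$. Then $EU_j\le2T/b^2$. For all these $n$ the squared stochastic error is at most $U_j$ in (i), and at most $2bU_j/T$ in (ii). After division by $a_{2^j}^2$, either bound has expectation at most $8s_j$. Hence the stochastic error is $o(a_n)$ almost surely.

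*Choice of scales.* Let $\sum s_j=\infty$ and apply (5). For large $j\in J$ let $b_j$ be the least power of two such that
$$\bar s_j:=2^{-j}\delta_j^{-2-2\theta}\le s_j',\qquad\text{where }\delta_j=b_j/2^j.$$
Then $\bar s_j\ge s_j'/16$, and consequently
$$b_j\ge2^{j/2},\qquad\delta_j\to0,\qquad\delta_j/\lambda_j\to\infty.$$
Only finitely many $j$ share a value of $b_j$. Since $\bar s_j=2^{j(1+2\theta)}b_j^{-2-2\theta}$, the largest of them carries at least half of the sum of their $\bar s_j$. Keeping only that index, we may assume that the $b_j$ are distinct and still $\sum_{j\in J}\bar s_j=\infty$. We may also assume $\lambda_j\le\delta_j\le1$. For a small constant $0<c_1\le1$ put
$$\varepsilon_j=c_1(\lambda_j/\delta_j)^{\beta/2},\qquad h_j=\varepsilon_j\delta_j^\theta,\qquad\pi_j=2^{-j}\bar s_j.$$
Note that $\pi_jh_j^2=\varepsilon_j^2/b_j^2$.

*The errors.* Let $\psi(t)=\sin\pi t$ for $|t|\le1$ and $\psi(t)=0$ otherwise. Let $\zeta_{jk}$, $j\in J$, $k\in\mathbb Z$, be independent, equal to $1$ and to $-1$ with probability $\pi_j/2$ each, and to zero otherwise. Define
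$$\xi_i=\sum_{j\in J}\sum_{k\in\mathbb Z}h_j\zeta_{jk}\,\psi\Big(\frac{i-1-k}{b_j}\Big).$$
The variances of the terms sum to at most $2\sum1/b_j<\infty$. As $h_j\le1$, we also have, for every real $u$,
$$Ee^{u\xi_i}\le\exp\Big(\sum_j2b_j\pi_j(\cosh(uh_j)-1)\Big)<\infty.$$
The Fourier transform of $(\psi(l/b))_{l\in\mathbb Z}$ at $0<|\omega|\le\pi$ has modulus at most $C\min(b^2|\omega|,1/|\omega|)$. The first bound holds because $\psi$ is odd, and the second by summation by parts. Normalize spectral densities so that an error sequence has density $1$. Then the stationary sequence $\xi$ has spectral density
$$F(\omega)\le Cc_1^2\sum_{j\in J}\min\big(b_j|\omega|,(b_j|\omega|)^{-1}\big)^2\le1/2$$
for small $c_1$, since the $b_j$ are distinct powers of two.

Let $g$ be an independent centred stationary Gaussian sequence with spectral density $1-F$, and set $\eta=\xi+g$. This is an error sequence with all exponential moments. It is a shift-equivariant function of an i.i.d. sequence, hence strictly stationary and ergodic. Since $1-F\ge1/2$, each vector $(\eta_1,\dots,\eta_n)$ has a density.

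*Perturbations imitated by the errors.* In problem (ii) put $x=\pi$. Consider the pairs $\nu=(j,k)$ with $j\in J$ large and $2^j<k\le2^{j+1}$, arranged in order of increasing $j$. The events $E_\nu=\{\zeta_\nu=1\}$ are independent, and $\sum P(E_\nu)=\frac12\sum\bar s_j=\infty$. Put
$$n_\nu=\Big\lceil\frac{2\pi(k+b_j/2)}x\Big\rceil,\qquad v_\nu(s)=h_j\psi\Big(\frac{n_\nu s/2\pi-k}{b_j}\Big).$$
Then $2^j\le n_\nu\le C_x2^j$, and $v_\nu$ is supported inside $(0,2\pi)$. Its value at $x_{in_\nu}$ is exactly the coefficient of $\zeta_\nu$ in $\eta_i$. Moreover $\|v_\nu\|_X\le C_x\varepsilon_j\to0$.

In (i) we have $v_\nu(x)\ge h_j/2$, and in (ii) we have $\|v_\nu\|_2=h_j(b_j/n_\nu)^{1/2}$. In either case the size of $v_\nu$ measured by the loss is at least
$$c\varepsilon_j\delta_j^\beta\ge c(\delta_j/\lambda_j)^{\beta/2}a_{n_\nu},\tag{13}$$
and the factor in front of $a_{n_\nu}$ tends to infinity.

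*The category argument.* Fix the estimators and a natural number $K$. For $f\in X$ let
$$G_f=\{L_n(f)\le Ka_n\text{ for all }n\},\qquad\varphi(f)=P(G_f).$$
The sample has a density. By Lusin's theorem and the $L^1$ continuity of translations, each $L_n(f)$ is therefore continuous in probability as a function of $f$. It follows that
$$P(G_{\tilde f}\setminus G_f)\to0\quad\text{as }\tilde f\to f\text{ in }X.\tag{14}$$
In particular $\varphi$ is upper semicontinuous. We show that its infimum over any nonempty open set $O\subset X$ is zero.

Given $\varepsilon>0$, choose $f\in O$ with $\varphi(f)<\inf_O\varphi+\varepsilon$, and put $f_\nu=f+v_\nu$. Eventually $f_\nu\in O$, so by (14),
$$P(G_f\setminus G_{f_\nu})=\varphi(f)-\varphi(f_\nu)+P(G_{f_\nu}\setminus G_f)\le\varepsilon+o(1).$$
Choose $m$ such that $H=\{L_n(f)\le Ka_n\text{ for }n\le m\}$ satisfies $P(H\setminus G_f)<\varepsilon$.

Let $\eta^\nu$ denote $\eta$ with $\zeta_\nu$ replaced by zero. Let $A_\nu$ be the event that $T_{n_\nu}$, applied to the values $f_\nu(x_{in_\nu})+\eta_i^\nu$, has loss at most $Ka_{n_\nu}$ with respect to $f_\nu$. Then $A_\nu\supset G_{f_\nu}\cap\{\zeta_\nu=0\}$, whence $P(H\setminus A_\nu)\le2\varepsilon+o(1)$.

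On $E_\nu$ these values coincide with the sample $f(x_{in_\nu})+\eta_i$. By (13) and the triangle inequality, $G_f\cap E_\nu\cap A_\nu$ is eventually empty. The event $A_\nu$ does not involve $\zeta_\nu$, and eventually neither does $H$, because $k-b_j\to\infty$. Thus
$$P(G_f\mid E_\nu)\le P(H\setminus A_\nu\mid E_\nu)=P(H\setminus A_\nu)\le2\varepsilon+o(1).$$
Lemma 2.2 gives $\varphi(f)\le2\varepsilon$, so $\inf_O\varphi=0$.

The sets $\{\varphi<1/l\}$, $l=1,2,\dots$, are therefore open and dense. By Baire's theorem their intersection over all $l$ and $K$ is a dense $G_\delta$ set. For $f$ in this set $\sup_nL_n(f)/a_n=\infty$ almost surely. ∎

COROLLARY 5.1. *In problem* (i), *the almost sure bound $|T_n-f(x)|=O(n^{-\alpha/(2\alpha+2)}(\log n)^\gamma)$ can be guaranteed for all $f$ of the class and all error sequences if and only if $\gamma>\alpha/(2\alpha+2)$. In problem* (ii), *the bound $\|T_n-f\|_2^2=O(n^{-1/2}(\log n)^\gamma)$ can be so guaranteed if and only if $\gamma>1/2$.*

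For every error sequence, local means estimate $f(x)$ with root mean-square error $O(n^{-\alpha/(2\alpha+1)})$, the classical optimal rate [13]. In problem (i) the passage to almost sure convergence thus costs every estimator a power of $n$. In problem (ii) the critical power of the logarithm is $1/2$ for arbitrary estimators. By Theorem 4.1 it is $3/2$ for the least-squares trigonometric estimator, however its order is selected.
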